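\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs of the Treewidth Dichotomy\\ for the Preconditioned Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lasso can fail on correlated Gaussian covariates, and a change of basis sometimes repairs it. Kelner, Koehler, Meka and Rohatgi proved that the treewidth of the dependency graph decides when a repair is guaranteed. On a graph of low treewidth, a good preconditioner can be computed from few samples. On every graph of treewidth $t$, some Gaussian model forces every preconditioner to use $\Omega(t^{1/20})$ samples for signals of sparsity $O(\log n)$.

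We give short proofs of both halves of this result. The lower bound comes from one comparison with a minimum-norm interpolant, followed by an average over sign vectors. The hard model is a family of random walks that share their steps, and the hard signals are only $3$-sparse. For the upper bound, we observe that the law of the preconditioned design does not depend on the covariance. Its restricted isometry property then follows from a Gaussian supermartingale.
\end{abstract}

\section{Introduction}

In \emph{sparse linear regression with Gaussian random design}, we observe
\[
Y=Xw^*+\xi .
\]
The rows of $X\in\RR^{m\times n}$ are independent draws from $N(0,\Sigma)$, the noise $\xi\sim N(0,\sigma^2I_m)$ is independent of $X$, and $w^*$ has at most $k$ nonzero entries. The task is to find $\hat w$ with small prediction error
$\norm{\hat w-w^*}_\Sigma^2=(\hat w-w^*)^T\Sigma(\hat w-w^*)$.
Exhaustive search does this with $O(k\log n)$ samples for every $\Sigma$. The Lasso may need far more when $\Sigma$ is ill-conditioned. Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} asked how much of this gap can be closed by preconditioning. This paper gives a simpler proof of their answer.

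\subsection{Preconditioned Lasso}

\begin{definition}[\cite{KKMR21}]
For $S\in\RR^{n\times s}$ and $\lambda>0$, the \emph{$S$-preconditioned Lasso} minimizes $\norm{Y-Xw}_2^2+\lambda\norm{S^Tw}_1$ over $w\in\RR^n$. Its noiseless version, \emph{$S$-preconditioned basis pursuit}, minimizes $\norm{S^Tw}_1$ subject to $Xw=Y$.
\end{definition}

If $Y=Xw^*$ and $w^*$ solves the first program, then it also solves the second. So lower bounds for exact recovery need only treat basis pursuit. As in \cite{KKMR21}, we set aside $S=0$, for which the minimizer is never unique when $m<n$.

\subsection{A motivating example: random walks with shared steps}\label{sec:example}

The first example in \cite{KKMR21} takes the covariates to be the positions of a Gaussian random walk. The Lasso fails there, but a wavelet preconditioner repairs it.

Consider instead many walks built from the same steps. Let $\zeta_1,\dots,\zeta_r$ be independent standard Gaussians and fix $a_1,\dots,a_L\in\{\pm1\}^r$. Walk $j$ takes the steps $a_j(1)\zeta_1,\dots,a_j(r)\zeta_r$. Use the $\zeta_i$ and all positions of all walks as covariates. Each dense combination $\ip{a_j}{\zeta}$ is then a single covariate, the endpoint of walk $j$, and it is tied to the $\zeta_i$ by relations with three terms. We will show that for $L=64r$ and suitable signs, a small perturbation of this model defeats every preconditioner.

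\subsection{Dependency graphs and main results}

A symmetric matrix $\Theta$ is \emph{supported on} a graph $G$ if $\Theta_{uv}=0$ for all distinct nonadjacent $u,v$. When $\Theta=\Sigma^{-1}$, this says that $G$ is a dependency graph for $N(0,\Sigma)$. The main result of \cite{KKMR21} has two halves, Theorems~1.5 and~1.6 there. We prove each in a slightly stronger form. Throughout, $n\ge2$, $t\ge1$, and $C$ is a sufficiently large absolute constant that may change between occurrences.

\paragraph{Low treewidth.} A good preconditioner can be found without knowing $\Sigma$.

\begin{theorem}\label{thm:upper}
Let $G$ be a graph on $[n]$ of treewidth at most $t$, let $\Theta=\Sigma^{-1}$ be positive definite and supported on $G$, and let $\sigma\ge0$. Suppose $w^*$ is $k$-sparse and $m\ge Ckt\sqrt{\log(2t)}\log^2n$. From $G$ and the samples, a polynomial-time algorithm (a preconditioned Lasso or basis pursuit) computes $\hat w$ such that, with probability at least $1-1/n$,
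\[
\norm{\hat w-w^*}_\Sigma^2\le \frac{C\sigma^2kt\sqrt{\log(2t)}\,\log^2n}{m}.
\]
\end{theorem}

Since we may take $t\le n$, the hypothesis $m=\Omega(kt\log^3n)$ of \cite{KKMR21} is enough. As there, $\sigma$ is used to set $\lambda$.

\paragraph{High treewidth.} Some model on $G$ has no good preconditioner, even if $\Sigma$ is known.

\begin{theorem}\label{thm:lower}
Every graph $G$ on $[n]$ of treewidth at least $t$ supports a positive definite matrix $\Theta=\Sigma^{-1}$, of condition number at most $9n^{13}$, with the following property. For all $m,s\ge1$ and every nonzero $S\in\RR^{n\times s}$, there is a $3$-sparse $w^*$ that solves $S$-preconditioned basis pursuit on $(X,Xw^*)$ with probability at most $Cm/t^{1/19}$.

In particular, recovering each $3$-sparse signal with probability greater than $t^{-1/400}$ requires $m=\Omega(t^{1/20})$.
\end{theorem}

This contains \cite[Theorem~1.6]{KKMR21} and its detailed form \cite[Theorem~10.7]{KKMR21}, where the sparsity is $O(\log n)$.

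\section{Overview of Techniques}

\subsection{Low treewidth}

We keep the preconditioner of \cite{KKMR21} and replace its analysis. The original analysis follows the sampling error through a recursion of empirical Schur complements. We view the preconditioner instead as Gram--Schmidt along a forest: each column of $X$ is made orthogonal to the columns of its ancestors. The result is exactly the same if $X$ is first whitened along that forest. So we may work with independent Gaussian columns. The correction to each column is then conditionally Gaussian and of low rank, and one martingale bound controls all the corrections.

\subsection{High treewidth}

We keep the three stages of \cite{KKMR21}, namely a failure criterion, a grid instance and a passage to general graphs. Each stage gets a shorter argument.

\paragraph{The failure criterion.}
The original proof splits into two cases according to a compatibility ratio of $S$ and $\Sigma$. The harder case needs a structure theorem for the columns of $S$, a hitting set for the dense columns, and a random-subspace estimate that violates the optimality conditions.

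Our argument needs none of these steps. Let $R$ be a set of $r$ nearly independent covariates, and let $W$ be the sum of the Euclidean norms of the columns of $S$ restricted to $R$. Any response $Xw$ can be interpolated using only $R$, at a penalty of order at most $(m/r)W\norm{w}_\Sigma$. If $w$ is recovered, its own penalty is no larger. In the model of Section~\ref{sec:example}, the triangle inequality passes this bound from $3$-sparse vectors to the dense vectors $a_j$, and gives $\norm{S^Ta_j}_1\lesssim mW/\sqrt r$. But the signs can be chosen so that the average of $\norm{S^Ta_j}_1$ is at least $W/4$ for every $S$. Hence $m\gtrsim\sqrt r$.

\paragraph{The grid.}
The original instance routes a path for every input--output pair and places a gadget at every crossing. Walks need no routing. The steps can be read back from one walk by differencing and then handed to the next, so the walks lie side by side in the grid.

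\paragraph{General graphs.}
The original proof approximates the grid instance by a Schur complement, using a power series and then a total variation bound. Our criterion tolerates a constant-factor change in $\Sigma$, so a crude comparison of two quadratic forms is enough.

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} states the results we cite. No lemma of \cite{KKMR21} is used. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Sections~\ref{sec:failure}--\ref{sec:minor}, which can be read independently of Section~\ref{sec:upper}, prove Theorem~\ref{thm:lower}.

\section{Further Related Work}\label{sec:related}

\paragraph{Preconditioners.}
For a forest built from a centroid decomposition, our preconditioner is, up to scaling, the triangular version of \textsc{GraphicalCholesky} from \cite{KKMR21}. Regressing each variable on a small set of earlier ones is also the idea behind the Vecchia approximation \cite{Vec88}. Our martingale bound uses a Gaussian potential familiar from the method of mixtures \cite{PLS09}; see \cite{BGSW19} for other restricted isometry results under adaptive dependence. Later work finds preconditioners for covariances with few outlying eigenvalues \cite{KKMR23}, for latent variable models \cite{KKMR24}, and for signals with random support \cite{CMS25}.

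\paragraph{Lower bounds.}
The closest earlier argument is that of \cite{KKMR21}, and several of our ideas come from it. Its Theorem~6.5 already compares the signal with an interpolant given by a pseudoinverse, in a subspace of dimension $2m$. We use a much larger subspace and bound the expected penalty one column of $S$ at a time. Computing random linear forms by a planar circuit, passing a value across another by adding and subtracting, and tying each branch set together with heavy edges all appear in Sections~9 and~10 of that paper. The sequel \cite{KKMR22} develops the dense-kernel method further. For one particular design, it finds a single distribution of polylogarithmically sparse signals that is hard for all invertible preconditioners. We know of no other proof of the treewidth lower bound, and of no earlier version with constant sparsity.

Our sign vectors give a linear-size embedding of $\ell_2^r$ into $\ell_1$. Such embeddings are due to Kashin \cite{Kas77} and to Figiel, Lindenstrauss and Milman \cite{FLM77}, and the version with random signs is due to Schechtman \cite{Sch81}. We include a standard short proof. The obstruction they produce is an instance of the difference between analysis and synthesis sparsity studied in \cite{EMR07}.

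\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
An unmarked vector norm is Euclidean. For a set $R\subseteq[n]$, the vector $c_R$ is the restriction of $c$ to $R$, and $X_R$ consists of the columns of $X$ indexed by $R$. We identify a linear form with its coefficient vector. A \emph{signed sum} is a linear combination with coefficients $\pm1$.

\paragraph{Probability.} We use two textbook facts.

\begin{theorem}[{\cite[Theorem~II.13]{DS01}}]\label{thm:rmt}
Let $Z$ be a $p\times q$ matrix of independent standard Gaussians, with $p\ge q$, and let $x>0$. Each of the events $\sigma_{\min}(Z)<\sqrt p-\sqrt q-x$ and $\sigma_{\max}(Z)>\sqrt p+\sqrt q+x$ has probability at most $e^{-x^2/2}$.
\end{theorem}

\begin{theorem}[Symmetrization and contraction; {\cite[Lemmas~26.2 and~26.9]{SB14}}]\label{thm:sym}
Let $a_1,\dots,a_L$ be i.i.d.\ bounded random vectors in $\RR^r$, and let $\varepsilon_1,\dots,\varepsilon_L$ be uniform signs, independent of them and of each other. Then
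\[
\EE\sup_{\norm y=1}\sum_j\bigl(\EE|\ip{a_j}{y}|-|\ip{a_j}{y}|\bigr)
\le2\,\EE\sup_{\norm y=1}\sum_j\varepsilon_j|\ip{a_j}{y}|
\le2\,\EE\Bigl\lVert\sum_j\varepsilon_ja_j\Bigr\rVert .
\]
\end{theorem}

\paragraph{Treewidth.} Treewidth enters through the same two results as in \cite{KKMR21}.

\begin{theorem}[\cite{FHL08}]\label{thm:fhl}
Given a graph of treewidth at most $t$, a tree decomposition of width $O(t\sqrt{\log(2t)})$ can be found in polynomial time.
\end{theorem}

A graph $H$ is a \emph{minor} of $G$ if $G$ has disjoint connected vertex sets, one for each vertex of $H$, such that the sets of adjacent vertices are joined by an edge. These are the \emph{branch sets}.

\begin{theorem}[Grid Minor Theorem, {\cite[Theorem~1.1]{CT21}}]\label{thm:grid}
There are constants $c_1,c_2>0$ such that, for every $g\ge2$, each graph of treewidth at least $c_1g^9\log^{c_2}g$ has the $g\times g$ grid as a minor.
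\end{theorem}

\section{An Algorithm for Low-treewidth Models}\label{sec:upper}

An \emph{elimination forest} for $G$ is a rooted forest on $[n]$ such that every edge of $G$ joins a vertex to one of its ancestors. Its \emph{height} $d$ is the largest number of vertices on a path from a root to a leaf. Theorem~\ref{thm:fhl} gives, in polynomial time, such a forest with
\begin{equation}\label{eq:height}
d=O\bigl(t\sqrt{\log(2t)}\,\log n\bigr).
\end{equation}
The construction is standard \cite{BGHK95}. Some bag of the decomposition leaves components with at most half of the vertices each. Arrange that bag as a path, recurse on the components, and hang the resulting forests from the bottom of the path.

Fix this forest, number its vertices so that ancestors come first, and let $A(v)$ be the set of proper ancestors of $v$. Call an $n\times n$ matrix \emph{ancestral} if its diagonal is positive and, for each $v$, its column $v$ is supported on $A(v)\cup\{v\}$. Ancestral matrices are triangular, and they form a group because ancestry is transitive. They send $k$-sparse vectors to $kd$-sparse vectors.

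\subsection{The preconditioner}

Let $x_v$ be column $v$ of $X$, and let $P_v$ be the orthogonal projection onto the span of $\{x_a:a\in A(v)\}$. Let $Q$ be the matrix with columns
\[
q_v=\frac{(I-P_v)x_v}{\norm{(I-P_v)x_v}} .
\]
If $m\ge d$, then almost surely any $d$ columns of $X$ are linearly independent. So $Q$ is well defined, and $Q=XU$ for a unique ancestral matrix $U$, which we compute by least squares. The preconditioner is $S^T=U^{-1}$.

\begin{theorem}\label{thm:rip}
Let $K\ge d$ be an integer, let $0<\delta\le1/2$, and suppose $m\ge CK\log(n/\delta)$. With probability at least $1-\delta$, every $K$-sparse $c$ satisfies
\[
\tfrac23\norm c\le\norm{Qc}\le\tfrac32\norm c
\qquad\text{and}\qquad
\norm{Uc}_\Sigma\le\frac{3\norm c}{2\sqrt m}.
\]
\end{theorem}

We need two lemmas. The first removes $\Sigma$ from the problem.

\begin{lemma}\label{lem:white}
There is a deterministic ancestral matrix $F$ such that $Z=XF$ has independent standard Gaussian entries and the following holds. Let $z_v$ be column $v$ of $Z$. Let $B$ be the matrix whose column $b_v$, supported on $A(v)$, lists the least-squares coefficients of $z_v$ on $Z_{A(v)}$. Let $D$ be diagonal with $D_{vv}=1/\norm{z_v-Zb_v}$. Then
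\[
Q=Z(I-B)D\qquad\text{and}\qquad \norm{Uc}_\Sigma=\norm{(I-B)Dc}\quad\text{for all }c.
\]
\end{lemma}

\begin{proof}
We first find an ancestral $F$ with $\Theta=FF^T$. For a leaf $v$, the vector $f=\Theta e_v/\sqrt{\Theta_{vv}}$ is supported on $A(v)\cup\{v\}$. Row and column $v$ of $\Theta-ff^T$ vanish, and the rest is a positive definite Schur complement. Since $A(v)$ is a chain, this Schur complement still couples only vertices comparable in the forest. Take $f$ as column $v$ of $F$, delete $v$, and repeat. Now $F^T\Sigma F=I$, so $Z$ is standard Gaussian and $\norm{Fc}_\Sigma=\norm c$ for all $c$.

Both $F$ and $F^{-1}$ are ancestral, so $Z_{A(v)}$ and $X_{A(v)}$ have the same column span. This span contains $z_v-F_{vv}x_v$. Hence $z_v-Zb_v=(I-P_v)z_v=F_{vv}(I-P_v)x_v$, which gives $Q=Z(I-B)D$. By uniqueness, $U=F(I-B)D$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $y_1,\dots,y_n$ be random vectors adapted to a filtration. Suppose that, given the past, $y_v$ is a centered Gaussian whose covariance has rank at most $d$ and operator norm at most $1$. Let $K\ge d$ and $0<\delta\le1/2$. With probability at least $1-\delta$, every $K$-sparse $c$ satisfies
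\[
\Bigl\lVert\sum_vc_vy_v\Bigr\rVert\le C\sqrt{K\log(n/\delta)}\,\norm c .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $c$, and put $M_v=\sum_{u\le v}c_uy_u$ and $\tau_v=1+\sum_{u\le v}c_u^2$. For $\gamma\sim N(0,\mu)$ with variance $\mu<\tau$, completing the square gives
\[
\EE\, e^{(x+\gamma)^2/(2\tau)}=\Bigl(\frac{\tau}{\tau-\mu}\Bigr)^{1/2}e^{x^2/(2(\tau-\mu))}.
\]
Apply this with $\tau=\tau_v$ to each coordinate in an eigenbasis of the conditional covariance of $c_vy_v$. At most $d$ of the variances are nonzero, and each is at most $c_v^2=\tau_v-\tau_{v-1}$. It follows that $\tau_v^{-d/2}\exp(\norm{M_v}^2/(2\tau_v))$ is a supermartingale starting at $1$. Thus $\EE\exp(\norm{M_n}^2/4)\le2^{d/2}$, and $\Pr[\norm{M_n}^2>2d+4x]\le e^{-x}$.

For each support of size $\min(K,n)$, choose a $\frac12$-net of its unit sphere, with at most $(5n)^K$ points in total. Take a union bound with $x=K\log(5n)+\log(1/\delta)$. Passing from the nets to the spheres loses a factor of $2$.
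\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
We claim that, with probability at least $1-\delta$, all $K$-sparse unit vectors $c$ satisfy
\[
0.9\sqrt m\le\norm{Zc}\le1.1\sqrt m,\qquad \norm{ZBc}\le0.1\sqrt m,\qquad\norm{Bc}\le0.2 .
\]
The first bound is Theorem~\ref{thm:rmt} with a union bound over supports. Given $z_1,\dots,z_{v-1}$, the vector $Zb_v=P_vz_v$ has law $N(0,P_v)$, so Lemma~\ref{lem:mart} gives the second. Under the same conditioning, $b_v$ is a centered Gaussian with covariance $(Z_{A(v)}^TZ_{A(v)})^{-1}$ on $A(v)$, and $b_v=0$ at roots. So the lemma also applies to
\[
y_v=\tfrac12\sqrt m\;b_v\,\mathbf 1\{\sigma_{\min}(Z_{A(v)})\ge\tfrac12\sqrt m\}.
\]
The first bound makes all these indicators equal to $1$, and the third bound follows.

Consequently $0.8\sqrt m\le\norm{Z(I-B)c}\le1.2\sqrt m$ and $\norm{(I-B)c}\le1.2$ for all such $c$. Taking $c=e_v$ shows that $0.8\sqrt m\le1/D_{vv}\le1.2\sqrt m$. Since $D$ preserves sparsity, Lemma~\ref{lem:white} finishes the proof.
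\end{proof}

\subsection{Recovery}

What remains is the usual analysis of the Lasso (cf.\ \cite{BRT09}).

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:rip} with $K=1600kd$ and $\delta=1/(2n)$, as \eqref{eq:height} permits. Set $\lambda=4\sigma\sqrt{2\log(2n/\delta)}$, and let $\hat w$ solve the $S$-preconditioned Lasso, or basis pursuit if $\sigma=0$. The columns of $Q$ are unit vectors independent of $\xi$, so $\norm{Q^T\xi}_\infty\le\lambda/4$ with probability at least $1-\delta$. Assume that both events hold.

Let $J$ be the support of $S^Tw^*$, so $|J|\le kd$. Put $h=S^T(\hat w-w^*)$, so that $\hat w-w^*=Uh$. Comparing the objective at $\hat w$ and at $w^*$ gives
\[
\norm{Qh}^2\le2\ip{\xi}{Qh}+\lambda\bigl(\norm{h_J}_1-\norm{h_{J^c}}_1\bigr)\le\tfrac\lambda2\bigl(3\norm{h_J}_1-\norm{h_{J^c}}_1\bigr).
\]
Therefore
\begin{equation}\label{eq:cone}
\norm h_1\le4\sqrt{kd}\,\norm h\qquad\text{and}\qquad\norm{Qh}^2\le\tfrac32\lambda\sqrt{kd}\,\norm h .
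\end{equation}
Both inequalities also hold for basis pursuit, where $Qh=0$ and $\norm{h_{J^c}}_1\le\norm{h_J}_1$.

Split $h=h^0+h^1+\cdots$ into blocks of $K$ coordinates, in decreasing order of magnitude. Then $\norm{h^{i+1}}\le\norm{h^i}_1/\sqrt K$, so $\sum_{i\ge1}\norm{h^i}\le0.1\norm h$. Applying Theorem~\ref{thm:rip} to each block gives
\[
\norm{Qh}\ge\bigl(\tfrac23\cdot0.9-\tfrac32\cdot0.1\bigr)\norm h=0.45\norm h,
\qquad
\norm{Uh}_\Sigma\le1.65\norm h/\sqrt m .
\]
By \eqref{eq:cone}, $\norm h\le8\lambda\sqrt{kd}$, and hence $\norm{\hat w-w^*}_\Sigma\le14\lambda\sqrt{kd/m}$. Substituting $\lambda$ and \eqref{eq:height} proves the theorem.
\end{proof}

\section{Failure of every preconditioner}\label{sec:failure}

In this section $\Sigma$ is any positive definite matrix, and $R\subseteq[n]$ is a set of $r\ge1$ coordinates with
\begin{equation}\label{eq:iso}
\tfrac12I\preceq\Sigma_{RR}\preceq2I .
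\end{equation}
Fix $m\ge1$ and $S\in\RR^{n\times s}$. Let $p(w)$ be the probability that $w$ solves $S$-preconditioned basis pursuit on $(X,Xw)$.

\begin{theorem}\label{thm:criterion}
Suppose that $a_1,\dots,a_L\in\RR^n$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] $\frac1L\sum_j|\ip{a_j}{c}|\ge\frac14\norm{c_R}$ for every $c\in\RR^n$.
\item[(ii)] Each $a_j$ is a sum of $3$-sparse vectors whose $\Sigma$-norms add up to at most $5\sqrt r$.
\end{enumerate}
If $S\ne0$, then some $3$-sparse $w$ has $p(w)\le300m/\sqrt r$.
\end{theorem}

The proof rests on the fact that a recoverable vector has a small penalty. Define
\[
W=\sum_{\text{columns }c\text{ of }S}\norm{c_R}.
\]

\begin{lemma}\label{lem:interp}
If $m\le r/16$, then every $w\in\RR^n$ satisfies
\[
\bigl(p(w)-e^{-r/32}\bigr)\norm{S^Tw}_1\le\frac{12m}{r}\,W\norm w_\Sigma .
\]
\end{lemma}

\begin{proof}
Write $Z=X_R=Z_0\Sigma_{RR}^{1/2}$, where $Z_0$ is standard Gaussian. By Theorem~\ref{thm:rmt} with $x=\sqrt r/4$, the event $E=\{\sigma_{\min}(Z_0^T)\ge\sqrt r/2\}$ has probability at least $1-e^{-r/32}$. On $E$, \eqref{eq:iso} gives $ZZ^T\succeq(r/8)I$. Let $w'$ be supported on $R$, with $w'_R=Z^T(ZZ^T)^{-1}Xw$. Then $Xw'=Xw$, and for each column $c$ of $S$,
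\[
|\ip{c}{w'}|=\bigl|(Zc_R)^T(ZZ^T)^{-1}Xw\bigr|\le\frac8r\,\norm{Zc_R}\,\norm{Xw}.
\]
We have $\EE\norm{Zc_R}^2\le2m\norm{c_R}^2$ and $\EE\norm{Xw}^2=m\norm w_\Sigma^2$. Apply Cauchy--Schwarz and sum over the columns to get
\[
\EE\bigl[\norm{S^Tw'}_1\mathbf 1_E\bigr]\le\frac{8\sqrt2\,m}{r}\,W\norm w_\Sigma .
\]
With probability at least $p(w)-e^{-r/32}$, the event $E$ holds and $w$ is a minimizer. In that case $\norm{S^Tw}_1\le\norm{S^Tw'}_1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Suppose that $p(w)>300m/\sqrt r$ for every $3$-sparse $w$. Since $p(w)\le1$, we have $m\le r/16$. Also $e^{-r/32}\le32/r\le32m/\sqrt r$. As $(300-32)/12>22$, Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:small}
\norm{S^Tw}_1\le\frac{W\norm w_\Sigma}{22\sqrt r}\qquad\text{for every $3$-sparse }w .
\end{equation}
Sum (i) over the columns of $S$, and then use (ii), \eqref{eq:small} and the triangle inequality:
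\[
\frac W4\le\frac1L\sum_j\norm{S^Ta_j}_1\le\frac{5W}{22}.
\]
So $W=0$. Applying \eqref{eq:small} to the standard basis vectors now shows that $S=0$.
\end{proof}

A linear number of sign vectors is enough for condition (i).

\begin{lemma}\label{lem:signs}
For $L=64r$, there are $a_1,\dots,a_L\in\{\pm1\}^r$ with $\frac1L\sum_j|\ip{a_j}{y}|\ge\frac14\norm y$ for all $y\in\RR^r$.
\end{lemma}

\begin{proof}
Choose all the signs independently and uniformly. For a unit vector $y$, the variable $\ip{a_j}{y}$ has second moment $1$ and fourth moment at most $3$. H\"older's inequality gives $\EE|\ip{a_j}{y}|\ge1/\sqrt3$. By Theorem~\ref{thm:sym},
\[
\EE\inf_{\norm y=1}\frac1L\sum_j|\ip{a_j}{y}|
\ge\frac1{\sqrt3}-\frac2L\,\EE\Bigl\lVert\sum_j\varepsilon_ja_j\Bigr\rVert
\ge\frac1{\sqrt3}-2\sqrt{\frac rL}>\frac14 .\qedhere
\]
\end{proof}

\section{The grid construction}\label{sec:walks}

Fix $r\ge1$, $L=64r$, and sign vectors $a_1,\dots,a_L$ from Lemma~\ref{lem:signs}. For $i\in[r]$, introduce step variables $x_{ij}$ $(0\le j\le L)$ and position variables $y_{ij}$ $(1\le j\le L)$. The symbol $y_{0j}$ means $0$. We call $x_{10},\dots,x_{r0}$ the \emph{inputs}. The \emph{gates} are the linear forms
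\[
f_{ij}=y_{ij}-y_{i-1,j}-a_j(i)\,x_{i,j-1},
\qquad
f'_{ij}=x_{ij}-a_j(i)\,(y_{ij}-y_{i-1,j})
\qquad(i\in[r],\ j\in[L]).
\]
Setting $f_{ij}=0$ builds walk $j$ from the previous copy of the steps. Setting $f'_{ij}=0$ reads the steps back. There is one gate for each variable that is not an input. Let $H$ be the graph on the variables in which two are adjacent when they occur in a common gate.

\begin{lemma}\label{lem:walks}
\begin{enumerate}
\item[(a)] Every variable is a signed sum of distinct inputs and gates. Moreover, $y_{rj}-\sum_ia_j(i)x_{i0}$ is a signed sum of distinct gates.
\item[(b)] The graph $H$ is a minor of the $129r\times129r$ grid.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $x_{ij}-x_{i,j-1}=f'_{ij}+a_j(i)f_{ij}$, telescoping gives
\[
x_{ij}=x_{i0}+\sum_{l=1}^{j}\bigl(f'_{il}+a_l(i)f_{il}\bigr),
\qquad
y_{ij}=\sum_{h=1}^{i}\bigl(a_j(h)\,x_{h,j-1}+f_{hj}\bigr).
\]
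Substitute the first identity into the second. No input or gate is repeated.

(b) Give $x_{ij}$ the two vertices in rows $2i-1$ and $2i$ of column $2j+1$. Give $y_{ij}$ the two vertices in rows $2i$ and $2i+1$ of column $2j$. These sets are connected and disjoint, and they fit in $2r+1$ rows and $2L+1\le129r$ columns. Rows $2i-1,2i$ and columns $2j-1,2j,2j+1$ carry the labels
\[
\begin{array}{|c|c|c|}\hline
x_{i,j-1}&y_{i-1,j}&x_{ij}\\\hline
x_{i,j-1}&y_{ij}&x_{ij}\\\hline
\end{array}
\]
(the label $y_{0j}$ is absent when $i=1$). This block contains every adjacency that $f_{ij}$ and $f'_{ij}$ require.
\end{proof}

\section{From the grid to high-treewidth graphs}\label{sec:minor}

\begin{theorem}\label{thm:minor}
Suppose a graph $G$ on $[n]$ has $H$ as a minor. Then $G$ supports a positive definite $\Theta$, of condition number at most $9n^{13}$, such that $\Sigma=\Theta^{-1}$ satisfies \eqref{eq:iso} and conditions (i) and (ii) of Theorem~\ref{thm:criterion}, for some set $R$ of size $r$.
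\end{theorem}

\begin{proof}
Choose a rooted spanning tree in each branch set, and identify each vertex of $H$ with the root of its tree. The inputs and gates become linear forms in $z\in\RR^n$. Let $R$ be the set of input vertices, and regard each $a_j$ as a vector supported on $R$. Condition (i) holds by Lemma~\ref{lem:signs}.

Give each vertex $v$ that is not a root a form called a \emph{wire}. The wire is $z_v-z_{\mathrm{parent}(v)}$ if $v$ lies in a branch set, and $z_v$ otherwise. There are now $n$ forms in all, each a signed sum of at most three coordinates. By Lemma~\ref{lem:walks}(a) and telescoping along the trees, every coordinate is a signed sum of distinct forms. In particular the forms are a basis, so
\begin{equation}\label{eq:ideal}
z^T\Theta_0z=\sum_{\text{inputs }\phi}\phi(z)^2+n^2\sum_{\text{gates }\phi}\phi(z)^2+n^{10}\sum_{\text{wires }\phi}\phi(z)^2
\end{equation}
defines a positive definite matrix $\Theta_0$.

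\paragraph{Moving the cross terms onto $G$.}
Expand each square in \eqref{eq:ideal}. The only terms that may fail to be supported on $G$ are the cross terms $\pm2n^2z_uz_v$ of the gates, and there are at most $3n$ of them. For each one, $G$ has an edge $u'v'$ with $u'$ in the branch set of $u$ and $v'$ in that of $v$. Replace $z_uz_v$ by $z_{u'}z_{v'}$, and let $\Theta$ be the symmetric matrix of the resulting quadratic form. It is supported on $G$.

Suppose $z^T\Theta_0z=1$. By Cauchy--Schwarz, every coordinate of $z$ has magnitude at most $\sqrt n$. Likewise $|z_u-z_{u'}|\le\sqrt n\cdot n^{-5}$, because $z_{u'}-z_u$ is a sum of distinct wires, and the same holds for $v$ and $v'$. Hence $|z_uz_v-z_{u'}z_{v'}|\le2n^{-4}$, and
\[
|z^T(\Theta-\Theta_0)z|\le3n\cdot2n^2\cdot2n^{-4}=12/n\le1/2,
\]
since $n\ge|V(H)|\ge129$. Writing $\Sigma_0=\Theta_0^{-1}$, we conclude that
\begin{equation}\label{eq:sandwich}
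\tfrac12\Theta_0\preceq\Theta\preceq\tfrac32\Theta_0,
\qquad
\tfrac23\Sigma_0\preceq\Sigma\preceq2\Sigma_0 .
\end{equation}
The bound on the coordinates of $z$ also gives $\lambda_{\min}(\Theta_0)\ge n^{-2}$, while $\lambda_{\max}(\Theta_0)\le\operatorname{tr}\Theta_0\le3n^{11}$. So $\Theta$ has condition number at most $9n^{13}$.

\paragraph{Checking the criterion.}
By \eqref{eq:ideal}, the $n$ forms are independent under $N(0,\Sigma_0)$. The inputs have variance $1$ and the gates have variance $n^{-2}$. Thus $(\Sigma_0)_{RR}=I$, and \eqref{eq:sandwich} gives \eqref{eq:iso}.

By Lemma~\ref{lem:walks}(a), $a_j$ is the $1$-sparse form $y_{rj}$ plus a signed sum of at most $n$ gates. The $\Sigma_0$-norms of these gates add up to at most $1$. Hence $\norm{y_{rj}}_{\Sigma_0}\le\norm{a_j}_{\Sigma_0}+1=\sqrt r+1$. By \eqref{eq:sandwich}, the $\Sigma$-norms of all the summands add up to at most $\sqrt2(\sqrt r+2)\le5\sqrt r$. This is (ii).
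\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $t$ is below a suitable absolute constant, take $\Theta=I$ and choose $C$ so that the probability bound is trivial. Otherwise, since $2/19<1/9$, Theorem~\ref{thm:grid} gives a $129r\times129r$ grid minor in $G$ with $r\ge t^{2/19}$. By Lemma~\ref{lem:walks}(b), $H$ is a minor of $G$. Take $\Theta$ from Theorem~\ref{thm:minor}; it depends on neither $m$ nor $S$. For every $m$ and every nonzero $S$, Theorem~\ref{thm:criterion} gives a $3$-sparse $w^*$ with
\[
p(w^*)\le300m/\sqrt r\le300m/t^{1/19}.
\]
The last assertion of the theorem follows because $\frac1{19}-\frac1{400}>\frac1{20}$.
\end{proof}

\section{Discussion}

The lower bound uses one special feature of the penalty $\norm{S^Tw}_1$. It is a sum of absolute values of linear forms, so an inequality for one form can be summed over the columns of $S$. This is why the number, density and conditioning of the columns never enter.

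We have not reproved the supplementary results of \cite{KKMR21}, such as the linear lower bound on an expander, the sharper rate for model-based hard thresholding, or the extension to subgaussian covariates. The Grid Minor Theorem is still the one deep ingredient of the lower bound, and any improvement to it carries over. For instance, the sixth-power bound in the recent preprint \cite{Haj26} would replace $t^{1/19}$ by $t^{1/12-o(1)}$ in Theorem~\ref{thm:lower}. It would be interesting to avoid grid minors altogether, and to decide whether the true dependence on the treewidth is nearly linear for every graph.

\end{document}
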